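# On Sharpening of Nearest Neighbor Strength Functions for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian strength of a class is the posterior probability, given the labels of the $k$ nearest neighbors of a test case, that this class is the most probable one. Ghosh, Chaudhuri and Murthy proved that the strength of the Bayes class tends to one in a fixed classification problem. This article gives necessary and sufficient conditions for such sharpening, and finite sample bounds that do not depend on the number of classes or on their distributions. We find the exact condition for the uniform prior. We also show that, with many classes, any smooth positive prior can give vanishing strength to a Bayes class that wins the vote with probability tending to one. We then construct a symmetric prior under which the strength tends to one if and only if $k\to\infty$ and the probability $\varepsilon$ of not winning the vote tends to zero. Up to logarithmic factors, the expected shortfall of the strength from one is at most $(\varepsilon+2^{-k})^{1/3}$, and a wrong class reaches strength $1-\alpha$ with probability at most $\alpha$. Subject to the latter guarantee, the exponent $1/3$ is the best possible.

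**Index Terms :** Bayesian strength function, distribution-free bounds, multinomial mode, nearest neighbors, prior distribution, rank verification.

## 1 Introduction

Consider independent and identically distributed training observations $(\mathbf x_n,c_n)$, $n=1,\ldots,N$, with labels in $\{1,\ldots,J\}$. The $k$-nearest neighbor ($k$-NN) rule classifies a test case $\mathbf x$ by a vote among its $k$ closest training points. To measure the evidence behind this vote, Ghosh, Chaudhuri and Murthy [8] put a prior on the local class probabilities. They defined the strength $S(j\mid k)$ as the posterior probability that the $j$-th of these is the largest.

Their main result [8, Theorem 2.2] assumes a fixed $J$, continuous class densities, a unique Bayes class $i$ at a fixed point $\mathbf x$, and a symmetric prior density, which the proof takes to be positive. It states that $S(i\mid k)\to1$ in probability when $k\to\infty$ and $k/N\to0$. It gives no rate and no converse, and it does not cover problems where $J$ is large or the leading classes are close.

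More is known for fixed $J$. Diaconis and Freedman [5] obtained entropy bounds for multinomial posteriors. The inverse Sanov theorem of Ganesh and O'Connell [7] gives the exponential rate of $1-S(i\mid k)$ for any prior with full support, and Feng [6] proved unconditional large deviation principles for Dirichlet posteriors. These results are not uniform in $J$. The finite sample theory of nearest neighbors [4], [2], [16] concerns the classifier rather than the strength.

Comparisons of the two largest counts have a separate history. Gutmann and Maymin [9], and for multinomial data Hung and Fithian [12], showed that testing the winner against the runner-up needs no correction for the other competitors. Aggarwal et al. [1] used a Beta probability based on these two counts as a computational substitute for the Dirichlet strength. Jain et al. [13] and Huang, Ma and Zhou [11] studied related stopping rules for a fixed number of categories. To our knowledge, no prior was known whose exact strength follows this comparison uniformly in $J$, $k$ and the data.

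In Section 2, we determine when the uniform prior sharpens the evidence, and show that smooth positive priors cannot do so uniformly in $J$. In Section 3, we construct a prior that does, and prove our main result, Theorem 3.2, together with its optimality. Section 4 compares these results with earlier ones, and Section 5 contains concluding remarks. Proofs are in the Appendix.

## 2 Sharpening of $k$-NN classification results

### 2.1 Neighborhood counts and the strength function

The observations may have any distribution on a separable metric space, and $1\le k<N$. Distance ties are broken by independent uniform variables attached to the observations. Let $t_j$ be the number of the $k$ nearest neighbors of $\mathbf x$ with label $j$.

Condition on the distance and the uniform variable of the $(k+1)$-th neighbor. Up to their order, the first $k$ neighbors are then independent draws from the population restricted to the resulting ball (see [4]). Thus $\mathbf t=(t_1,\ldots,t_J)$ is conditionally multinomial $(k,\mathbf P)$, where the random vector $\mathbf P$ lists the class probabilities within that ball. Every nonrandom $\mathbf P$ arises by giving all classes the same density. We write $i^*$ for a maximizer of $P_j$, chosen as a function of $\mathbf P$. A class that is Bayes optimal throughout the ball can serve as $i^*$.

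For a prior density $\pi$ on the simplex, the strength is
$$S(i\mid k)=\int_{p_i=\max_jp_j}\prod_jp_j^{t_j}\,\pi(\mathbf p)\,d\mathbf p\Big/\int\prod_jp_j^{t_j}\,\pi(\mathbf p)\,d\mathbf p .$$
Let $\varepsilon_i=\Pr\{t_i\le\max_{j\ne i}t_j\}$ be the probability that class $i$ does not win the vote outright. For a symmetric prior, the strengths are ordered as the counts are [8, Theorem 2.1]. Hence
$$S(i\mid k)\le\tfrac12\ \text{ if }\ t_i\le\max_{j\neq i}t_j,\qquad\text{and}\qquad E\{1-S(i\mid k)\}\ge\varepsilon_i/2. \tag{1}$$
So no symmetric prior can sharpen the evidence for class $i$ unless $\varepsilon_i\to0$.

In a *sequence of problems*, we allow $J$, $N$, $k$, $\mathbf x$, $i$, the metric space and the distribution all to vary. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2 The uniform prior and other smooth priors

The uniform prior is the one used for data analysis in [8]. For this prior, sharpening can be characterized completely.

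**Theorem 2.1 :** *Let the prior be uniform. Along any sequence of problems, $S(i\mid k)\xrightarrow{P}1$ if and only if, for every fixed $r>0$,*
$$\Lambda(r)=\sum_{j\ne i}\exp\Big\{-\big(\sqrt{kP_i}-\sqrt{kP_j}-r\big)_+^2\Big\}\xrightarrow{P}0 .$$

Each class adds at least $e^{-k}$ to this sum, even if it never occurs near $\mathbf x$. It is well known that the uniform prior overwhelms the data when there are many cells, and smaller Dirichlet parameters are the usual remedy [3]. The next theorem shows that no choice of these parameters as a function of $J$ repairs the strength.

**Theorem 2.2 :** *For each $J$, choose any prior density that is continuous and positive near $(1/J,\ldots,1/J)$. There is a sequence of problems with continuous densities, unique Bayes class $1$, $J\to\infty$, $k\to\infty$ and $k/N\to0$, along which $\varepsilon_1\to0$ but $S(1\mid k)\xrightarrow{P}0$.*

The posterior adds its own noise to each of the many competitors, and one of them then overtakes the winner of the vote.

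## 3 Aggregation over pairs of classes

### 3.1 Details of the prior

We therefore use a prior that moves two classes away from the rest without affecting the comparison between those two. Define
$$D_{ab}(\mathbf p)=p_a+p_b-2\max_{l\ne a,b}p_l,\qquad \pi^*(\mathbf p)\ \propto\ \sum_{a<b}\{D_{ab}(\mathbf p)\}_+^{\,J},$$
where an empty maximum is zero. Write $S^*$ for the resulting strength.

The density $\pi^*$ is symmetric and continuous, and it does not depend on $k$ or $N$. It is uniform when $J=2$. For $J\ge3$, it vanishes only where the three largest coordinates coincide. Priors that vanish polynomially on a null hypothesis were used for testing by Johnson and Rossell [15]. Here, however, the density stays positive at two-way ties.

For $u,v\ge0$, let
$$I(u,v)=\sup_{0\le s<1}\{u\log(1+s)+v\log(1-s)\}. \tag{2}$$
This equals $u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}$ if $u>v$, and zero otherwise. Thus $I_i=I(t_i,\max_{j\ne i}t_j)$ is the log likelihood ratio statistic for class $i$ against its strongest rival.

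**Theorem 3.1 :** *There is an absolute constant $C$ such that, for all $J\ge2$, all $k\ge1$, every count vector and every class $i$,*
$$\big|\log\{1-S^*(i\mid k)\}+I_i\big|\le C\log(2+I_i).$$

This inequality is deterministic. It therefore holds at all test points and for all $k$ simultaneously, including a value of $k$ chosen from the data.

### 3.2 Sharpening and protection against false evidence

A prior can produce extreme strengths merely by being overconfident. Our main theorem therefore also bounds the chance of strong evidence for a wrong class. Put $L(s)=3+|\log s|$.

**Theorem 3.2 :** *There is an absolute constant $C$ such that the following hold.*

*(a) In every problem and for every class $i$, with $\eta=\varepsilon_i+2^{-k}$,*
$$\varepsilon_i/2\ \le\ E\{1-S^*(i\mid k)\}\ \le\ \eta^{1/3}L(\eta)^C .$$

*(b) In every problem and for every $0<\alpha<1/2$,*
$$\Pr\{S^*(j\mid k)\ge1-\alpha\ \text{ for some } j\ne i^*\}\le\alpha L(\alpha)^C .$$

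*(c) Along any sequence of problems, $S^*(i\mid k)\xrightarrow{P}1$ if and only if $k\to\infty$ and $\varepsilon_i\to0$.*

Neither condition in (c) can be weakened. By (1), every symmetric prior needs $\varepsilon_i\to0$. Every strength satisfying (b) needs $k\to\infty$. To see this, mix $\mathbf P$ with a point mass at some $j\neq i$, giving the latter weight $2/3$. Class $j$ becomes the most probable, while the probability of any event shrinks by a factor of at most $3^k$. So (b) forces $\Pr\{S(i\mid k)\ge1-\alpha\}\le3^k\alpha L(\alpha)^C$.

The cube root in (a) is also unavoidable, even for asymmetric priors, priors depending on $k$, and measures of evidence that are not Bayesian.

**Theorem 3.3 :** *For each $J$ and $k$, let $\tilde S(j\mid k)$, $j=1,\ldots,J$, be functions of the counts with values in $[0,1]$. Suppose that there are constants $A,\kappa,\gamma>0$ such that, for all $J$, $k$, $j$ and all nonrandom $\mathbf P$,*

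*(i) $\Pr\{\tilde S(j\mid k)\ge1-\alpha\}\le A\alpha^\kappa$ for $0<\alpha<1/2$ whenever $P_j<\max_lP_l$, and*

*(ii) $E\{1-\tilde S(j\mid k)\}\le A(\varepsilon_j+2^{-k})^\gamma$.*

*Then $\gamma\le1/(1+2\kappa)$.*

By Theorem 3.2, $S^*$ satisfies (i) for every $\kappa<1$ and (ii) for every $\gamma<1/3$. No function with the first property satisfies (ii) with any $\gamma>1/3$.

## 4 Case studies

### 4.1 Comparison for a fixed number of classes

Under the assumptions of [8], $\mathbf P$ converges in probability to the vector of class probabilities at $\mathbf x$, and $\varepsilon_i\to0$. The conditions of Theorems 2.1 and 3.2(c) are then met. In this setting, [7] gives $\log\{1-S(i\mid k)\}=-I_i+o_P(k)$. For $\pi^*$, Theorem 3.1 replaces the remainder by $C\log(2+I_i)$, with the same $C$ for all $J$ and all samples.

For fixed $J$, the criterion of Theorem 2.1 reduces to $\sqrt k\,(P_i-\max_{j\ne i}P_j)\xrightarrow{P}\infty$. It needs neither continuity nor $k/N\to0$, and it covers test points that approach the class boundary.

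If the ratio of two prior densities lies between $1/K$ and $K$, their values of $1-S(i\mid k)$ differ by a factor of at most $K^2$. Thus Theorems 2.1 and 3.2(c) extend to all priors, symmetric or not, within a fixed factor of the respective density.

### 4.2 Comparison for a growing number of classes

Suppose that $P_1=1/2$ and that the other classes share the remaining probability equally. The vote is then easy to win: $\varepsilon_1\to0$ whenever $k\to\infty$ and $J\ge3$, as one sees by merging the other classes into three groups of probability at most $1/4$ each. So $S^*(1\mid k)\xrightarrow{P}1$, however fast $J$ grows.

For the uniform prior, Theorem 2.1 requires
$$\sqrt{k/2}\,\{1-(J-1)^{-1/2}\}-\sqrt{\log J}\to\infty ,$$
and in particular $k>2\log J$ eventually. In the problems of Theorem 2.2 the contrast is complete: the strength of the Bayes class tends to zero under the smooth prior and to one under $\pi^*$.

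## 5 Conclusions and discussion

With many classes, the prior decides whether the Bayesian strength sharpens. Smooth positive priors can lose evidence that is plainly present in the vote. The prior $\pi^*$ sharpens under the weakest conditions available to a symmetric prior that guards against false evidence, and it attains the optimal exponent.

We have not determined the best logarithmic factors, and the constants given by our proofs are large. The performance of $\pi^*$ on data sets of moderate size remains to be studied.

## Appendix

**Proof of Theorem 2.1 :** First let $\mathbf P$ be nonrandom. Put $\psi=(\sqrt{P_j})_j$, $a_j=\sqrt{kP_j}$ and $\delta=E\{1-S(i\mid k)\}$. Draw $\mathbf t$, and then draw $\mathbf p$ from the posterior. Then $\delta$ is the probability that $p_i$ is not the largest coordinate, and the density of $\mathbf p$ is proportional to
$$\sum_{\mathbf t}\binom{k}{\mathbf t}^2\prod_j(P_jp_j)^{t_j}. \tag{3}$$

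We represent this law by averaging over phases, using a density familiar from the estimation of pure quantum states [10]. Let $Z$ have independent standard complex normal coordinates, so that each $|Z_j|^2$ is exponential with mean one. Put $\zeta=\sum_j\psi_jZ_j$ and $Z^\perp=Z-\zeta\psi$. The vector $(|Z_j|^2/\|Z\|^2)_j$ is uniform on the simplex, and is independent of $\|Z\|$ and of the phases. Now weight the law of $Z$ by $|\zeta|^{2k}/k!$. Expanding $\zeta^k$ and integrating out the phases shows that this vector acquires the density (3).

The weighting makes $|\zeta|^2$ a Gamma$(k+1)$ variable. It leaves $Z^\perp$ independent of $\zeta$, with an unchanged law that is invariant under a common phase rotation. So we may take $p_j\propto|V_j|^2$, where
$$V=\sqrt G\,\psi+Z^\perp=\sqrt k\,\psi+Z+\xi\psi,\qquad \xi=\sqrt G-\sqrt k-\zeta .$$
Here $Z$ has its original law, $G$ is an independent Gamma$(k+1)$ variable, and $\xi=O_P(1)$.

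The gap $g=|V_i|-\max_{j\ne i}|V_j|$ differs from $a_i-\max_{j\ne i}|a_j+Z_j|$ by at most $2|\xi|+|Z_i|$. By independence, $g\xrightarrow{P}\infty$ if and only if $\sum_{j\ne i}\Pr\{|a_j+Z_j|>a_i-r\}\to0$ for every $r$. With $y=a_i-a_j-r$, we have
$$c\,e^{-(y+1)_+^2}\le\Pr\{\mathrm{Re}\,Z_j>y\}\le\Pr\{|a_j+Z_j|>a_i-r\}\le e^{-y_+^2}.$$
Thus $g\xrightarrow{P}\infty$ if and only if $\Lambda(r)\to0$ for all $r$. In particular, the latter condition implies $\delta\to0$.

Conversely, suppose that $\delta\to0$. Comparison with a single rival gives $1-S(i\mid k)\ge2^{-k-1}$, so $k\to\infty$. By (1), $(1-P_i)^k\to0$, so $a_i\to\infty$. By Stirling's formula and Scheffé's lemma, $\sqrt G-\sqrt k$ converges in total variation to $N(0,1/4)$.

Subtracting a fixed $r$ from $V_i$ shifts $\sqrt G$ by at most $r$, and shifts $Z^\perp$ by a vector orthogonal to $\psi$ of norm at most $r$. For Gaussian laws, such shifts have likelihood ratios with bounded second moments. The shifted law of $V$ is therefore contiguous to the original one, and
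$$\Pr\{|V_i-r|\ge\max_{j\ne i}|V_j|\}\to1 .$$
Since $V_i=a_i+O_P(1)$ and $a_i\to\infty$, we have $|V_i-r|=|V_i|-r+o_P(1)$. As $r$ is arbitrary, $g\xrightarrow{P}\infty$.

We have proved the equivalence along all nonrandom sequences. Consequently, for each $r$, $\Lambda(r)$ is uniformly small when $\delta$ is small. Also, for each $\delta_0>0$ there is an $r$ such that $\Lambda(r)\le1/r$ implies $\delta\le\delta_0$. Otherwise, since $\Lambda$ is nondecreasing, counterexamples for $r=1,2,\ldots$ would contradict the equivalence. Applying these two statements conditionally on $\mathbf P$ proves the theorem. □

**Proof of Theorem 2.2 :** Give all classes the same continuous positive density. Fix $J$, let $\boldsymbol\theta=(\sqrt{3\log J},0,\ldots,0)$ have coordinate average $\bar\theta$, and for large $k$ put $P_j=1/J+(\theta_j-\bar\theta)/\sqrt{Jk}$. As $k\to\infty$, the vector $X=\sqrt{Jk}\,(\mathbf t/k-\mathbf 1/J)$ converges in law to $N(\boldsymbol\theta-\bar\theta\mathbf 1,\Sigma)$, where $\Sigma$ is the orthogonal projection onto $\mathbf 1^\perp$.

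By the Bernstein–von Mises theorem [17, Theorem 10.1] and contiguity, the total variation distance between the posterior of $\sqrt{Jk}\,(\mathbf p-\mathbf 1/J)$ and $N(X,\Sigma)$ tends to zero in probability. Hence, with independent standard normal $W_j$,
$$\varepsilon_1\to\Pr\{\theta_1+W_1\le\max_{j>1}W_j\},\qquad ES(1\mid k)\to\Pr\{\theta_1+\sqrt2W_1>\sqrt2\max_{j>1}W_j\}.$$
Since $\max_{j>1}W_j/\sqrt{2\log J}\xrightarrow{P}1$, both limits tend to zero as $J\to\infty$. Choose $k$ sufficiently large for each $J$, and take $N=k^2$. □

**Lemma 3.1 :** *Let $M$ be the maximum of finitely many independent Gamma variables of scale one, one of which has shape $\nu$. Let $G_u$ be an independent Gamma$(u)$ variable, and for $J\ge3$ put $\phi(u)=E(G_u-2M)_+^J$. Then, for every integer $u\ge2$,*
$$\phi(u-1)\le\frac{\phi(u)}{1+J/H},\qquad H=(u-2\nu)_++\sqrt{6J\,EM}.$$

**Proof of Lemma 3.1 :** Put $D=G_u-2M$, $m_r=ED_+^r$ and $y=m_J/m_{J-1}$. The Gamma densities satisfy $\gamma_u'=\gamma_{u-1}-\gamma_u$. Integration by parts gives $\phi(u)-\phi(u-1)=Jm_{J-1}$, that is, $\phi(u-1)/\phi(u)=1-J/y$. It suffices to show that $y\le J+H$.

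Let $\lambda\le M$ be the variable of shape $\nu$. Apply the identity $E\{(G_u-u)f(G_u)\}=E\{G_uf'(G_u)\}$ to $G_u$, and its analog to $\lambda$. This gives
$$\begin{aligned}m_{J+1}&\le E\{(G_u-2\lambda)D_+^J\}\\&=(u-2\nu)m_J+JE\{(G_u+4\lambda1_{\{\lambda=M\}})D_+^{J-1}\}\\&\le(u-2\nu+J)m_J+6JE(MD_+^{J-1}).\end{aligned}$$
Since $E(D_+^{J-1}\mid M)$ decreases in $M$, the last expectation is at most $(EM)m_{J-1}$. By the Cauchy–Schwarz inequality,
$$y\le m_{J+1}/m_J\le(u-2\nu)_++J+6J\,EM/y .$$
Solving this quadratic inequality gives $y\le J+H$. □

**Proof of Theorem 3.1 :** If $i$ does not win the vote outright, then $I_i=0$ and the result follows from (1). So assume $i=1$ and $t_1>t_2\ge\cdots\ge t_J$. Write $I=I_1$, $n=t_1+t_2$, $d=t_1-t_2$ and $T=t_1+1$. Pinsker's inequality and the chi-square bound for relative entropy give
$$d^2/(2n)\le I\le d^2/n,\qquad\text{so that}\qquad d\le2\sqrt{TI},\quad I\le\min(d,\,2d^2/T). \tag{4}$$

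*Step 1: two classes.* For integers $u\ge v\ge0$, let $\beta(u,v)$ be the probability that a Beta$(u+1,v+1)$ variable is below $1/2$, and let $q(u,v)$ be its density at $1/2$. By Stirling's formula, up to absolute constant factors,
$$q(u,v)=\frac{(u+v+1)!}{u!\,v!\,2^{u+v}}\asymp\frac{u+v+1}{\sqrt{v+1}}\,e^{-I(u,v)}. \tag{5}$$
The density at $1/2-y$ is $q(u,v)(1-2y)^{u-v}(1-4y^2)^v$. This is at least $3q(u,v)/8$ when $0\le4y\le1/(u-v+\sqrt{u+v+1})$. On the other hand,
$$\beta(u,v)=\Pr\{\mathrm{Bin}(u+v+1,\tfrac12)\ge u+1\}\le\Pr\{\mathrm{Bin}(u+v,\tfrac12)\ge u\}.$$
Pinsker's inequality and Chernoff's bound now give
$$\frac{c\,e^{-I(u,v)}}{2+I(u,v)}\le\beta(u,v)\le e^{-I(u,v)}. \tag{6}$$

*Step 2: an exact formula.* Let $\lambda_j$ be independent Gamma$(t_j+1)$ variables. Their normalized vector has the Dirichlet$(\mathbf t+\mathbf 1)$ law and is independent of their sum. Put $F_{ab}=E\{D_{ab}(\boldsymbol\lambda)\}_+^J$. By homogeneity, the component $(a,b)$ of $\pi^*$ has posterior weight $w_{ab}=F_{ab}/\sum_{a'<b'}F_{a'b'}$.

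When $D_{ab}>0$, the largest coordinate is $\lambda_a$ or $\lambda_b$. Moreover, $\lambda_a/(\lambda_a+\lambda_b)$ is a Beta variable independent of $D_{ab}$. Therefore
$$1-S^*(1\mid k)=\sum_{j\ge2}w_{1j}\,\beta(t_1,t_j)+w_0,\qquad w_0=\sum_{2\le a<b}w_{ab}. \tag{7}$$
By (6), the first sum is at most $e^{-I}$. Gamma laws increase stochastically with their shape, so $F_{12}$ is the largest of the $F_{ab}$, and $w_{12}\ge J^{-2}$.

*Step 3: bounds with powers of $J$.* Let $2\le a<b$. Interchanging the variables $\lambda_1$ and $\lambda_a$ in the integral gives
$$F_{ab}=E\big[(D_{1b})_+^J(\lambda_a/\lambda_1)^{t_1-t_a}\big].$$
On $\{D_{1b}>0\}$ we have $\lambda_a/\lambda_1\le1/(2U)$, where $U=\lambda_1/(\lambda_1+\lambda_b)$ is independent of $D_{1b}$. Hence
$$\frac{F_{ab}}{F_{1b}}\le E(2U)^{-(t_1-t_a)}=\prod_{y=t_a+1}^{t_1}\frac{y+t_b+1}{2y}\le\prod_{y=t_2+1}^{t_1}\frac{y+t_2+1}{2y}=\frac{q(t_1,t_2)}{q(t_2,t_2)},$$
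where we dropped factors that are at most one.

By (5), the last ratio is at most $Ce^{-I}(n+1)/(t_2+1)$. This is at most $C(2+I)e^{-I}$, because $t_2<n/4$ implies $I\ge n/8$. Thus
$$cJ^{-2}(2+I)^{-1}e^{-I}\le1-S^*(1\mid k)\le CJ(2+I)e^{-I}.$$
This proves the theorem if $J$ is below any absolute constant, or if $I\ge R$, where $R=J^{1/5}$. From now on, let $J$ be large and $I<R$.

*Step 4: concentration of the weights.* We have $E\max_j\lambda_j\le2\log\sum_jEe^{\lambda_j/2}\le4T\log J$. We use Lemma 3.1 repeatedly in two ways.

- For $2\le a<b$, take $M=\max_{l\ne a,b}\lambda_l$ and $\nu=t_1+1$, and raise $u$ from $t_a+t_b+2$ to $t_1+t_b+2$. The first value of $\phi$ is $F_{ab}$. The last is at most $F_{1b}$, by stochastic monotonicity.
- For $j\ge3$, take $M=\max_{l\ne1,j}\lambda_l$ and $\nu=t_2+1$, and raise $u$ from $t_1+t_j+2$ to $t_1+t_2+2$. The first value is $F_{1j}$, and the last is at most $F_{12}$.

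Throughout, $u-2\nu\le d$, so (4) gives $H\le7\sqrt{JT\log J}$. For large $J$, this yields $J/H\ge R^2/\sqrt T$. Put $h=\max(1,\sqrt T/R)$. Bernoulli's inequality gives $(1+R^2/\sqrt T)^h\ge R$, and therefore
$$F_{ab}\le J^{-d/(5h)}F_{1b},\qquad F_{1j}\le J^{-(t_2-t_j)/(5h)}F_{12}. \tag{8}$$

*Step 5: the upper bound.* By (4), $d/h\ge\min(I,R\sqrt{I/2})=I$. So (8) gives $w_0\le J^{1-I/5}$, which is at most $e^{-I}$ when $I\ge10$ and $J\ge e^{10}$. In that case (7) is at most $2e^{-I}$. For $I<10$, it is trivially at most $e^{10}e^{-I}$.

*Step 6: the lower bound.* By (8), the weights $w_{1j}$ with $t_2-t_j>5h$ sum to at most $w_{12}$, and hence to at most $1/2$. So (7) is at least $\beta(t_1,t_j)/2$ for some $j\ge2$ with $r=t_2-t_j\le5h$. By (6), it remains to show that
$$I(t_1,t_j)-I=\int_{t_j}^{t_2}\log\frac{t_1+y}{2y}\,dy\le C\log(2+I).$$
Note that $h\le\sqrt T$, and that $hd\le2T$ by (4).

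If $t_j\ge t_1/2$, the integral is at most $r(d+r)/t_1\le10h(d+5h)/T\le70$.

If $t_j<t_1/2$, then $T/4\le d+r\le2\sqrt{TI}+5\sqrt T$. Hence $T\le C(2+I)$, and $h\le C$ because $I<R$. As $r$ is an integer, the integral is at most $\int_0^r\log(t_1/y)\,dy\le r(1+\log T)\le C\log(2+I)$. □

**Lemma 3.2 :** *In every problem, for every class $i$ and every $\ell\ge2$,*
$$Ee^{-I_i}\le e^{-\ell/3}+C\ell\,(\varepsilon_i+2^{-k})^{1/3}.$$

**Proof of Lemma 3.2 :** By conditioning and Jensen's inequality, we may assume that $\mathbf P$ is nonrandom. We may also assume $\varepsilon_i<1/2$, so that $p=P_i$ exceeds every other $P_j$.

*Case 1: $p\le1/\ell$.* Generate $t_i$ as a Bin$(k,p)$ variable. Obtain the other counts from the first $k-t_i$ terms of an independent sequence of labels, drawn from $\mathbf P$ conditioned to avoid $i$. Condition on this sequence, and let $M(r)$ be the largest count among its first $r$ terms.

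Let $v$ be the largest integer in $[0,k]$ with $v\le M(k-v)$. Class $i$ fails to win exactly when $t_i\le v$; call the probability of this event $\varepsilon'$. If $t_i>v$, then $M(k-t_i)\le M(k-v-1)\le v$. Hence $I_i\ge I(t_i,v)$ in all cases. By Jensen's inequality, it suffices to prove, for fixed $v$, that
$$Ee^{-I(t_i,v)}\le e^{-\ell/3}+C\ell(\varepsilon')^{1/3}. \tag{9}$$

If $v\ge kp$, then $\varepsilon'\ge1/2$ and (9) is trivial. Otherwise put $z=v/(kp)$, $y=kp(1-z+z\log z)$ and $w=z^{1/3}$. Take $s=1-w$ in (2), as a limit if $z=0$. Then
$$Ee^{-I(t_i,v)}\le(1-s)^{-v}E(1+s)^{-t_i}\le\exp\Big\{-kp\Big(\frac{1-w}{2-w}+\frac{z\log z}3\Big)\Big\}\le e^{-y/3}.$$
The last step holds because $3-(2-w)(1+w+w^2)=(1-w)^2(1+w)\ge0$. This proves (9) if $y\ge\ell$.

For $y<\ell$, we use the inequality of Zubkov and Serov [18]. For integers $0\le v\le kp$, it states that $\Pr\{\mathrm{Bin}(k,p)\le v\}\ge\Phi(-\sqrt{2kK})$. Here $\Phi$ is the standard normal distribution function, and $K$ is the relative entropy of Bernoulli$(v/k)$ with respect to Bernoulli$(p)$. Since $(1+a)\log(1+a)-a\le a^2/2$ for $a\ge0$, and $1-z+z\log z\ge(1-z)^2/2$, we get
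$$kK\le y+\frac{kp^2(1-z)^2}{2(1-p)}\le y+2py\le y+2 .$$
Thus $\varepsilon'\ge c\,e^{-y}/\ell$, and (9) follows.

*Case 2: $p>1/\ell$.* Partition the classes other than $i$ into at most $800\ell+1$ blocks. Each class of probability above $p/800$ forms its own block. The remaining classes are packed greedily into groups of total probability at most $p/400$.

Let $t_B$ be the total count of a block $B$. Then $e^{-I_i}\le\sum_Be^{-I(t_i,t_B)}$. For a block of probability $q<p$, put $x=(\sqrt p-\sqrt q)^2$. By (2),
$$Ee^{-I(t_i,t_B)}\le\inf_{0\le s<1}\Big(1-p-q+\frac p{1+s}+\frac q{1-s}\Big)^k=(1-x/2)^k .$$
It suffices to show that $(1-x/2)^{3k}\le C(\varepsilon_i+2^{-k})$. If $x\ge4/9$, this follows from $(7/9)^3<1/2$. So let $x<4/9$, in which case $(1-x/2)^3\le1-9x/8$.

For a packed group, $x\ge8p/9$. Then $(1-9x/8)^k\le(1-p)^k=\Pr\{t_i=0\}\le\varepsilon_i$.

For a block $\{j\}$, change the law of the labels so that $i$ and $j$ each have probability $\sqrt{pq}/(1-x)$, and any other class $l$ has probability $P_l/(1-x)$. The original law has density $(1-x)^ke^{\tau(t_i-t_j)}$ with respect to the new one, where $\tau=\log\sqrt{p/q}\le\sqrt x/(pq)^{1/4}$. Under the new law, $t_i-t_j$ is symmetric, with variance at most $4k\sqrt{pq}$. Jensen's inequality gives
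$$\varepsilon_i\ge\Pr\{t_i\le t_j\}\ge\tfrac12(1-x)^ke^{-2\sqrt{kx}}.$$
Since $2\sqrt{kx}\le8+kx/8$, we conclude that $(1-9x/8)^k\le(1-x)^ke^{-kx/8}\le2e^8\varepsilon_i$. □

**Proof of Theorem 3.2 :** (a) The lower bound is (1). Put $\ell=L(\eta)$. Treating $I_i\le\ell$ and $I_i>\ell$ separately in Theorem 3.1, we obtain
$$1-S^*(i\mid k)\le(2+I_i)^Ce^{-I_i}\le(2+\ell)^Ce^{-I_i}+Ce^{-\ell/3}.$$
Take expectations, and use Lemma 3.2 and $e^{-\ell/3}\le\eta^{1/3}$.

(b) We use Part 1 of Theorem 1 of Hung and Fithian [12]. For multinomial counts with two largest values $t_{(1)}\ge t_{(2)}$, it implies the following. With probability at most $\alpha'$, a class other than $i^*$ wins and the two-sided binomial $p$-value $2\Pr\{\mathrm{Bin}(t_{(1)}+t_{(2)},1/2)\ge t_{(1)}\}$ is at most $\alpha'$. Vectors $\mathbf P$ with zero entries are covered by continuity.

Suppose that $S^*(j\mid k)\ge1-\alpha$. By (1), class $j$ wins outright, and Theorem 3.1 gives $e^{-I_j}\le\alpha(2+I_j)^C$. Either $I_j\ge\log(1/\alpha)$ or $2+I_j\le L(\alpha)$, so $e^{-I_j}\le\alpha L(\alpha)^C$ in both cases. The $p$-value is at most $2e^{-I_j}$ by Chernoff's bound. Apply the quoted result conditionally on $\mathbf P$, with $\alpha'=2\alpha L(\alpha)^C$.

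(c) Part (a) gives sufficiency, and also the necessity of $\varepsilon_i\to0$. Since $I_i\le k\log2$, Theorem 3.1 gives $1-S^*(i\mid k)\ge2^{-k}(2+k)^{-C}$. So $k\to\infty$ is necessary as well. □

**Proof of Theorem 3.3 :** Fix integers $u>v\ge1$ and a number $\mu>0$. Put $\nu=(u+v)/2$, and write $f_\mu$ for the Poisson$(\mu)$ probability function. For a large integer $R$, take $J=R^{2v+1}+1$ and $k=R^{2v-1}$. Let $\mathbf P$ give probability $\mu/k$ to class $1$. For $j\ge2$, let $\mathbf P^{(j)}$ give probability $\nu/k$ to each of the classes $1$ and $j$. In each vector, the remaining classes share the remaining probability equally. By continuity in the class probabilities, (i) applies to class $1$ under every $\mathbf P^{(j)}$.

Let $R\to\infty$. Under $\mathbf P$, $t_1$ converges in law to Poisson$(\mu)$. Given any fixed value of $t_1$, the number of other classes with count at least $v$ has mean asymptotic to $R/v!$. Its variance is at most its mean, because multinomial counts are negatively associated [14]. The expected number with count above $v$ is $O(1/R)$. So, with conditional probability tending to one, the largest rival count is $v$ and at least $R/(2\,v!)$ rivals attain it. In particular, $\varepsilon_1\to\Pr\{\mathrm{Poisson}(\mu)\le v\}$.

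When $t_1=u$ and $t_j=v$, the likelihood ratio of $\mathbf P^{(j)}$ to $\mathbf P$ is
$$\{1+o(1)\}(\nu/\mu)^u(\nu R^2)^ve^{\mu-2\nu}.$$
Let $\mathcal E$ be the event that $t_1=u$, at least $R/(2\,v!)$ rivals have count $v$, and $\tilde S(1\mid k)\ge1-\alpha$. Averaging (i) over the $J-1$ vectors $\mathbf P^{(j)}$ gives
$$A\alpha^\kappa\ge\{\tfrac12+o(1)\}f_\nu(u)f_\nu(v)\,{\Pr}_{\mathbf P}(\mathcal E\mid t_1=u).$$
Define $\alpha$ by $A\alpha^\kappa=f_\nu(u)f_\nu(v)/4$, so that $\alpha<1/2$ for large $v$. Then $\limsup\Pr_{\mathbf P}(\mathcal E\mid t_1=u)\le1/2$, and hence $\liminf E\{1-\tilde S(1\mid k)\}\ge\alpha f_\mu(u)/2$. By (ii),
$$\alpha f_\mu(u)/2\le A\,[\Pr\{\mathrm{Poisson}(\mu)\le v\}]^\gamma. \tag{10}$$

Finally, fix a small $a>0$, take $u=\lceil(1+2a)v\rceil$ and $\mu=(1+2a+a/\kappa)v$, and let $v\to\infty$. By Stirling's formula, the limits of $-v^{-1}\log\alpha$, $-v^{-1}\log f_\mu(u)$ and $-v^{-1}\log\Pr\{\mathrm{Poisson}(\mu)\le v\}$ are, up to $O(a^3)$,
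$$\frac{a^2}{\kappa},\qquad\frac{a^2}{2\kappa^2}\qquad\text{and}\qquad\frac{a^2(1+2\kappa)^2}{2\kappa^2}.$$
Substituting in (10) and letting $a\to0$ gives $1+2\kappa\ge\gamma(1+2\kappa)^2$. □
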